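# Stability Windows in Performative Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how often a multi-agent performative prediction (Multi-PP) game can lose and regain stability as its agents cooperate more strongly. We consider the mean squared error game of Wang, Yau and Wai (2023) on a multiplex network. A *stability window* is a maximal interval of cooperation strengths on which repeated retraining converges. Firstly, we prove that the largest number of windows with $n$ agents is exactly $\lceil n/2\rceil$ under positive sensitivity and exactly $\lceil n^2/2\rceil$ under negative sensitivity. The proof also shows that a real $n\times n$ matrix pencil can have $\lfloor n^2/2\rfloor+1$ Schur stability intervals, and no more. Secondly, we determine all stability sets under positive sensitivity and realize each of them on every strongly connected agent network. Lastly, we characterize the limiting shapes of the stability threshold on unweighted undirected graphs. Even there, it can oscillate arbitrarily often and by arbitrarily large factors.

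## 1. Introduction

In performative prediction, a deployed model changes the data on which its successor is trained (Perdomo et al., 2020). With several learners, this feedback also passes from one learner to another (Li et al., 2022; Narang et al., 2023). Wang et al. (2023) described such systems by two graphs on the same nodes. On an *agent network*, each learner is pulled towards its neighbors' models with strength $\rho$. On a *population network*, the data react to the deployed models with sensitivity $\varepsilon$.

For squared losses, Wang et al. (2023) gave an exact spectral test for the convergence of repeated risk minimization (RRM). Their experiments show that increasing $\rho$ may help or harm convergence. In their Figure 8, stability fails on an interval of values of $\rho$. They left the destabilizing effect of cooperation for future study.

A spectral test settles one value of $\rho$ at a time, whereas tuning $\rho$ depends on the whole set of values that pass it. This leads to our questions: *How many times can cooperation switch stability off and on? Which patterns can occur?* Our contributions are as follows.

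- We find the exact maximum number of stability windows for every $n\ge2$. It is linear in $n$ when the data move towards the models, and quadratic when they move away. Ten agents can have 5 windows in the first case and 50 in the second.
- For positive sensitivity, the stability sets are exactly the positivity sets of polynomials of degree below $n$. Every strongly connected agent network admits all of them. Undirected population networks suffice precisely when the agent weights are not doubly stochastic.
- For connected, unweighted, undirected networks, we determine all limits of the normalized threshold curve. Monotonicity and convexity after a change of variables are the only restrictions.

**Related Works:** Mahrous & Di Pietro (2026) give a spectral condition for retraining with general strongly convex losses at a fixed coupling. When $\varepsilon>0$ and each population reacts only to its own agent, Karlin's reduction principle implies that there is at most one window (Karlin, 1982; Altenberg, 2012).

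Counting stability changes along a line of matrices is a classical topic. Hershkowitz & Schneider (1990) bound the number of inertia changes by $n^2$ under nonsingularity conditions. Guardian maps (Saydy et al., 1990) and D-decomposition (Gryazina & Polyak, 2006) give quadratic bounds on the number of parameter values at which an eigenvalue meets the unit circle. Our upper bound refines that argument. Such a crossing changes stability only if no other eigenvalue is outside the circle, so the main difficulty is the lower bound. We know of no earlier matching construction, even without the sign constraints of a network.

Disconnected stability regions also arise in network synchronization (Duan et al., 2009). Our constructions use weighted cycles and direct sums, as did Altenberg & Cohen (2020) in their examples of nonconcave spectral radii.

## 2. Problem Setup

Let $n\ge2$. The agent network has a nonnegative, row stochastic adjacency matrix $A\in\mathbb R^{n\times n}$ with zero diagonal. The population network has a nonnegative adjacency matrix $P$. We call such a pair $(A,P)$ *admissible*. Inequalities between matrices or vectors are entrywise, and $\chi(\cdot)$ denotes the spectral radius.

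We use the mean squared error game of Wang et al. (2023, Section 4.1). The loss and the data of agent $i$ are
$$
\frac12(\theta_i-Z_i)^2+\frac\rho2\sum_{j}A_{ij}(\theta_i-\theta_j)^2,
\qquad Z_i=\bar Z_i+\varepsilon\sum_jP_{ij}\theta_j ,
$$
where $\bar Z_i$ has mean $m_i$ and finite variance. We take scalar models, since vector models decouple by coordinate. In RRM, each agent minimizes its expected loss with the data distribution and the other models frozen. One round is
$$
\theta^{+}=W(\rho)\theta+\frac{m}{1+\rho},\qquad W(\rho):=\frac{\rho A+\varepsilon P}{1+\rho}. \tag{1}
$$
The fixed points are the performative stable equilibria. RRM converges to a unique equilibrium from every initialization if and only if $\chi(W(\rho))<1$.

**Definition 2.1.** The *stability set* is $\mathcal S:=\{\rho>0:\chi(W(\rho))<1\}$. Its connected components are the *stability windows*.

Let $T_n$ and $U_n$ denote the Chebyshev polynomials, so that $T_n(\cos\phi)=\cos n\phi$ and $U_{n-1}(\cos\phi)=\sin n\phi/\sin\phi$. Our main construction starts from the following example.

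**Example 2.2.** Let $\varepsilon<0$, and let both networks be the directed ring, with $A_{i,i+1}=1$ and $\varepsilon P_{i,i+1}=-p_i$ (indices modulo $n$). Then
$$
\chi(W(\rho))^n=\frac{\prod_i|\rho-p_i|}{(1+\rho)^n}.
$$
For $n=2$ and $(p_1,p_2)=(1/9,9)$, this equals $0,\ 16/9,\ 0$ at $\rho=1/9,\ 1,\ 9$. Thus two agents can have two windows.

For $p_i=\cot^2\frac{(2i-1)\pi}{4n}$, the expression equals $|T_n(\frac{\rho-1}{\rho+1})|$. There are then $n$ windows, separated by single points at which all $n$ eigenvalues touch the unit circle.

## 3. Stability Windows of the Multi-PP Game

Our main result gives the exact number of windows in the worst case.

**Theorem 3.1.** *For every $n\ge2$ and $\varepsilon\neq0$, the maximum number of stability windows over admissible pairs is*
$$
\lceil n/2\rceil\quad\text{if }\varepsilon>0,\qquad\qquad \lceil n^2/2\rceil\quad\text{if }\varepsilon<0 .
$$

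For comparison, suppose that $A$ and $P$ are both symmetric. Then $\chi$ equals the spectral norm, which is convex on the segment from $\varepsilon P$ to $A$, so there is at most one window. We treat the two signs in turn.

### 3.1. Positive Sensitivity

Let $\mathcal F_n$ be the family of sets $\{\rho>0:f(\rho)>0\}$, where $f$ is a real polynomial of degree at most $n-1$.

**Theorem 3.2.** *Fix $\varepsilon>0$ and an agent matrix $A$.*

*i) For every $P\geq0$, the stability set belongs to $\mathcal F_n$.*

*ii) If the agent network is strongly connected, every member of $\mathcal F_n$ is the stability set for some $P>0$.*

*iii) If the agent network is strongly connected, symmetric matrices $P$ realize all of $\mathcal F_n$ if and only if $A$ is not doubly stochastic.*

The proof is in Appendix B. Between consecutive components of $\{f>0\}$ lie at least two zeros of $f$, counted with multiplicity. Hence a member of $\mathcal F_n$ has at most $\lceil n/2\rceil$ components. Prescribing the zeros attains this number, which proves the first half of Theorem 3.1.

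For instance, take any connected irregular undirected graph with weights $A_{ij}=1/\deg(i)$, and choose any $n-1$ positive cooperation strengths. Some weighted undirected population network makes stability switch at exactly those strengths.

### 3.2. Negative Sensitivity

When $\varepsilon>0$, stability is governed by the Perron root. When $\varepsilon<0$, different complex eigenvalues can leave the unit disk in turn.

**Theorem 3.3.** *Fix $\varepsilon<0$. Every admissible pair has at most $\lceil n^2/2\rceil$ windows. The bound is attained by a pair in which each agent has at most two incoming neighbors in the agent network.*

The construction perturbs the Chebyshev ring of Example 2.2 in two stages. Put $t=(\rho-1)/(\rho+1)$. A perturbation of order $\delta$ changes the eigenvalue equation $z^n=T_n(t)$, to first order, into
$$
z^n=T_n(t+\delta z).
$$
Eigenvalues with different real parts now reach their peak modulus at different values of $t$. A perturbation of order $\delta^2$ then adjusts each peak to lie just above one. Each of the $n-1$ touching points thereby splits into about $n/2$ unstable gaps. The main technical step shows that all peaks can be adjusted independently using nonnegative population weights.

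The resulting gaps are narrow. They are certified by finitely many strict inequalities, so they survive small changes of the weights. The same method settles the problem without network constraints.

**Theorem 3.4.** *For $n\ge2$, the maximum number of components of $\{t\in\mathbb R:\chi(X+tY)<1\}$ over $X,Y\in\mathbb R^{n\times n}$ is $\lfloor n^2/2\rfloor+1$.*

Both theorems are proved in Appendix C.

## 4. Case Study: Unweighted Undirected Networks

The constructions above use finely tuned weights. We now show that repeated switching needs neither such weights nor small margins, provided the number of agents may grow.

Call $(A,P)$ a *simple pair* if both networks are connected simple undirected graphs, $A_{ij}=1/\deg(i)$ on agent edges, and $P$ is the identity plus the $0$–$1$ adjacency matrix of the population graph. Both normalizations appear in Wang et al. (2023).

Put $t=\rho/(1+\rho)$. By Lemma A.1(ii), RRM converges at a sensitivity $\varepsilon>0$ if and only if
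$$
\varepsilon<\varepsilon^\star(\rho):=\frac{1+\rho}{\chi\big((I-tA)^{-1}P\big)} .
$$
We record this threshold through the *profile*
$$
g(x):=\log\chi\big((I-e^xA)^{-1}P\big)=\log\frac{1+\rho}{\varepsilon^\star(\rho)},\qquad x=\log t<0. \tag{2}
$$
Adding a constant to $g$ only changes the unit of sensitivity.

**Theorem 4.1.** *For $g:(-\infty,0)\to\mathbb R$, the following are equivalent.*

*i) The function $g$ is convex and nondecreasing.*

*ii) There are simple pairs with profiles $g_\nu$, and constants $\gamma_\nu$, such that $g_\nu-\gamma_\nu\to g$ uniformly on compact sets.*

The implication from (ii) to (i) follows from Kingman (1961). Our contribution is the converse, which has the following consequences.

**Corollary 4.2.** *i) For disjoint finite sets $S_+,S_-\subset(0,\infty)$, some simple pair and some $\varepsilon>0$ satisfy $S_+\subset\mathcal S$ and $S_-\cap\mathcal S=\emptyset$.*

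*ii) For all integers $N\ge1$ and $R\ge2$, some simple pair satisfies*
$$
\varepsilon^\star(R^{2l+1}-1)\ \ge\ \frac R5\,\varepsilon^\star(R^{2k}-1)\qquad\text{for all }1\le k,l\le N .
$$

Thus the tolerable sensitivity can rise and fall any number of times, by any factor. The proofs are in Appendix D.

**Conclusions.** We have determined how many stability windows cooperation can create in the mean squared error game, and which stability sets occur under positive sensitivity. In particular, convergence at two cooperation strengths does not guarantee convergence between them, even on unweighted undirected graphs. Our extremal networks for $\varepsilon<0$ are directed. Whether undirected networks also allow quadratically many windows remains open.

## A. Auxiliary Lemmas

The first lemma collects known facts. Parts (i) and (ii) are in Berman & Plemmons (1994, Chapters 2 and 6), and part (iii) is due to Kingman (1961).

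**Lemma A.1.** *Let $X\ge0$ be a square matrix.*

*i) The number $\chi(X)$ is nondecreasing in the entries of $X$. It is an eigenvalue with a nonnegative eigenvector, which is positive and unique up to scale if $X$ is irreducible. If $v>0$ and $Xv\le\lambda v$, then $\chi(X)\le\lambda$. If $0\ne v\ge0$ and $Xv\ge\lambda v$, then $\chi(X)\ge\lambda$.*

*ii) We have $\chi(X)<1$ if and only if all leading principal minors of $I-X$ are positive. If $X=X_1+X_2$ with $X_1,X_2\ge0$ and $\chi(X_1)<1$, this is also equivalent to $\chi((I-X_1)^{-1}X_2)<1$.*

*iii) If each entry of $X$ is a log-convex or identically zero function of a real parameter, then so is $\chi(X)$.*

The second lemma uses the Popov–Belevitch–Hautus eigenvector argument from control theory.

**Lemma A.2.** *Let $G\in\mathbb R^{r\times r}$ be invertible and $0\ne h\in\mathbb R^r$. For a dense set of real symmetric $K$, the vectors $(KG^{-1})^ih$, $0\le i<r$, span $\mathbb R^r$.*

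*Proof.* The case $r=1$ is trivial. For $r\ge2$, the determinant of these vectors is a polynomial in $K$. It suffices to show that it is nonzero at some complex symmetric $K$.

If it vanishes at $K$, the annihilator of the span is nonzero and invariant under $G^{-\top}K$. Hence there are $w\ne0$ and $\lambda\in\mathbb C$ with
$$
w^\top h=0,\qquad Kw=\lambda G^\top w .
$$
Taking $w$ up to scale, the pairs $(w,\lambda)$ with $w^\top h=0$ form a complex manifold of dimension $r-1$. For each $w\neq0$, the map $K\mapsto Kw$ sends the symmetric matrices onto $\mathbb C^r$. So each pair determines an affine space of solutions $K$ of codimension $r$. The zeros of the determinant therefore lie in the image of a manifold whose dimension is one less than that of the symmetric matrices. They cannot fill that space. □

## B. Proof of Theorem 3.2

Write $L=I-A$ and
$$
D(\rho):=\det(I-\varepsilon P+\rho L)=(1+\rho)^n\det(I-W(\rho)).
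$$
Since $L\mathbf 1=0$, the degree of $D$ is at most $n-1$.

**Part (i).** The empty set belongs to $\mathcal F_n$, so assume $\mathcal S\ne\emptyset$. By Lemma A.1, $D$ is positive on $\mathcal S$ and vanishes at every positive boundary point of $\mathcal S$. A boundary point shared by two windows is a zero of even multiplicity. Let $f$ have double zeros at the shared points, simple zeros at the other positive boundary points, and no further zeros. Then $\deg f\le\deg D$, and $\mathcal S=\{\rho>0:f(\rho)>0\}$ for the appropriate sign of $f$.

**Part (ii).** We build a game that is critical for every $\rho$, and then perturb the diagonal of $P$.

Let $H=\mathbf 1^\perp$, and let $\Pi$ be the orthogonal projection onto $H$. The matrix $L^\top$ maps into $H$, and its kernel is spanned by a positive vector. Hence its restriction $G:H\to H$ is invertible. Put $b=L^\top\mathbf 1\in H$, which vanishes exactly when $A$ is doubly stochastic.

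- If $b\ne0$, set $h=b$ and $d=0$.
- If $b=0$, let $h=d$ be a small nonzero vector in $H$.

By Lemma A.2, choose a symmetric operator $K$ on $H$, close to the identity, such that the vectors $(KG^{-1})^ih$ span $H$. Define
$$
B=K\Pi+\tfrac1n\mathbf 1d^\top .
$$
Then $B\mathbf 1=0$. Also $I-B>0$, because $I-B$ is close to $\mathbf 1\mathbf 1^\top/n$.

For $\rho\ge0$, the matrix $B+\rho L$ has zero row sums and negative off-diagonal entries. By the matrix-tree theorem, it has rank $n-1$ and adjugate $\mathbf 1y(\rho)^\top$, where $y(\rho)>0$ spans its left kernel. The entries $y_i$ are polynomials of degree at most $n-1$.

We claim that $y_1,\dots,y_n$ are linearly independent. Write $y(\rho)$ as a positive multiple of $\mathbf 1+x(\rho)$, with $x(\rho)\in H$. The equation $(B+\rho L)^\top y=0$ becomes
$$
(K+\rho G)\,x(\rho)=-(d+\rho b).
$$
The operator $K+\rho G$ is invertible, since $y(\rho)\notin H$.

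Suppose that $u^\top y\equiv0$, so that $u^\top\mathbf 1+u^\top x(\rho)=0$ for all $\rho\ge0$. If $b\neq0$, then $x(0)=0$. If $b=0$, then $x(\rho)\to0$ as $\rho\to\infty$. In both cases $u\in H$, and $u^\top(K+\rho G)^{-1}h=0$ for all $\rho>0$. Expanding in powers of $1/\rho$ gives $u^\top G^{-1}(KG^{-1})^ih=0$ for all $i$. Hence $u=0$, which proves the claim.

Now consider the map
$$
\Phi(u)=\det\big(B+\mathrm{Diag}(u)+\rho L\big)
$$
from $\mathbb R^n$ to the polynomials in $\rho$ of degree at most $n-1$. We have $\Phi(0)=0$. The derivative at $0$ is $u\mapsto u^\top y$, which is invertible by the claim. Given $f$, the inverse function theorem provides $\eta>0$ and an arbitrarily small $u$ with $\Phi(u)=\eta f$.

Set $P=(I-B-\mathrm{Diag}(u))/\varepsilon$. For small $u$ we have $P>0$, and $D=\eta f$. The leading $(n-1)\times(n-1)$ block of $B+\mathrm{Diag}(u)+\rho L$ has negative off-diagonal entries, and its $i$-th row sum is at least $-B_{in}+u_i>0$. It is therefore strictly diagonally dominant with positive diagonal, so its principal minors are positive for every $\rho\ge0$. By Lemma A.1(ii), $\rho\in\mathcal S$ if and only if $f(\rho)>0$.

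**Part (iii).** If $A$ is not doubly stochastic, then $d=0$ above, so $P$ is symmetric.

Now let $A$ be doubly stochastic, so that $\|A\|_2=1$. Suppose that a symmetric $P$ realizes $(0,1)\in\mathcal F_n$. Letting $\rho\to0$ gives $\varepsilon\|P\|_2\le1$, and hence $\chi(W(\rho))\le1$ for all $\rho$. Then $\chi(W(\rho))=1$ on $[1,\infty)$, which forces $D\equiv0$. This contradicts $D>0$ on $(0,1)$. □

## C. Proofs of Theorems 3.3 and 3.4

### C.1. Upper Bounds

Let $M(t)=X+tY$ be a real pencil. Label its eigenvalues $\lambda_1(t),\dots,\lambda_n(t)$ continuously on $\mathbb R$ (Kato, 1976, Section II.5). Consider the guardian polynomial
$$
F(t)=\prod_{i\le j}\big(1-\lambda_i(t)\lambda_j(t)\big).
$$
It is the determinant of the map $S\mapsto S-M(t)SM(t)^\top$ on symmetric matrices. Hence it is a real polynomial of degree at most $n(n+1)$. It is positive when $\chi(M(t))<1$, and zero when an eigenvalue lies on the unit circle.

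Take $s_1<\dots<s_N$ in distinct components of the stable set. Between consecutive points, $F$ vanishes and returns to a positive value. So $F$ has at least $2(N-1)$ zeros in $(s_1,s_N)$, counted with multiplicity.

*Singular $Y$.* The coefficients of the characteristic polynomial are $O(|t|^{n-1})$ as $|t|\to\infty$. Landau's inequality bounds $\prod_i\max(1,|\lambda_i|)$ by the Euclidean norm of these coefficients. Since
$$
|F(t)|\le 2^{n(n+1)/2}\prod_i\max(1,|\lambda_i(t)|)^{n+1},
$$
we get $\deg F\le n^2-1$. Therefore $2N\le n^2+1$.

*Invertible $Y$.* Let $\zeta$ be an eigenvalue of $M(t_0)$ with $|\zeta|=1$ and algebraic multiplicity $r$. Evaluating the characteristic polynomial of $M(t_0)$ at each of the $r$ branches through $\zeta$ gives
$$
|\lambda_i(t)-\zeta|=O(|t-t_0|^{1/r}).
$$
If $\zeta$ is nonreal, the pair $\zeta,\bar\zeta$ gives $r^2$ factors of $F$ of this size. It contributes at least $r$ to the order of vanishing. If $\zeta=\pm1$, there are $r(r+1)/2$ such factors, which contribute at least $(r+1)/2$. Thus the order of $F$ at $t_0$ is at least half the number of eigenvalues on the circle. It is strictly larger if one of them is real.

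Every branch tends to infinity as $t\to\pm\infty$, so it meets the circle both before $s_1$ and after $s_N$. Each of these two half-lines therefore contains at least $n/2$ zeros of $F$. This gives
$$
2(N-1)+n\le n(n+1), \tag{3}
$$
and so $N\le\lfloor n^2/2\rfloor+1$. Together with the singular case, this proves the upper bound of Theorem 3.4.

For the game, take $M(t)=\varepsilon P+t(A-\varepsilon P)$, which equals $W(\rho)$ at $t=\rho/(1+\rho)$. Choose the points $s_i\in(0,1)$ from distinct windows. The matrix $M(1)=A$ has the real eigenvalue $1$, so (3) is strict. In both cases $2N\le n^2+1$, that is, $N\le\lceil n^2/2\rceil$. □

### C.2. Useful Technical Results

Fix $\sigma\in\{1,-1\}$. The game will use $\sigma=1$, and the unconstrained pencil will use $\sigma=-1$. Let $C$ have entries $C_{i,i+1}=1$ for $i<n$ and $C_{n,1}=\sigma$, with all other entries zero. Put
$$
c_i=\cos\frac{(2i-1)\pi}{2n},\qquad \kappa=2^{(n-1)/n},\qquad M_0(t)=\kappa\,\mathrm{Diag}(t-c_1,\dots,t-c_n)\,C .
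$$
The numbers $c_1>\dots>c_n$ are the zeros of $T_n$. Hence
$$
\det(zI-M_0(t))=z^n-\sigma T_n(t),\qquad \operatorname{adj}(zI-M_0(t))=\sum_{m=0}^{n-1}z^mM_0(t)^{n-1-m}. \tag{4}
$$
For $0\le k\le n$, let $z_k=e^{\mathrm ik\pi/n}$ and $t_k=\cos(k\pi/n)$. Define
$$
\mathcal K_\sigma=\{(j,k):1\le j\le n-1,\ 0\le k\le n,\ (-1)^{j+k}=\sigma\}.
$$
For $1\le j\le n-1$, the eigenvalues of $M_0(t_j)$ are simple. They are the $z_k$ with $(j,k)\in\mathcal K_\sigma$, together with their conjugates. Counting by parity gives
$$
|\mathcal K_1|=\lceil n^2/2\rceil-1,\qquad |\mathcal K_{-1}|=\lfloor n^2/2\rfloor. \tag{5}
$$

For $0\le m\le n-1$ and $1\le a\le n-m$, let
$$
B_{m,a}(t)=\frac{T_n(t)}{(t-c_a)(t-c_{a+1})\cdots(t-c_{a+m})}.
$$
This polynomial vanishes at $c_1,\dots,c_{a-1}$ but not at $c_a$. So, for fixed $m$, these polynomials form a basis of the polynomials of degree at most $n-1-m$.

**Lemma C.1.** *All coordinates of $U_{n-1-m}$ in the basis $(B_{m,a})_a$ are strictly positive.*

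*Proof.* We use a discrete Rolle argument. Let $f\ne0$ have degree at most $n-1-m$. For $0\le r\le m$, let $\beta^r(f)$ be its coordinate vector in the basis $(B_{r,a})_a$. For $r<m$, the identity
$$
B_{r,a}-B_{r,a+1}=(c_a-c_{a+r+1})B_{r+1,a}
$$
gives $\beta^r_a=\gamma_a-\gamma_{a-1}$. Here $\gamma_a=\beta_a^{r+1}/(c_a-c_{a+r+1})$ for $1\le a<n-r$, and $\gamma_0=\gamma_{n-r}=0$.

The differences of a nonzero sequence that starts and ends at zero have more sign changes than the sequence itself, ignoring zeros. Consequently, if $\beta^m(f)$ has a sign change, then $\beta^0(f)$ has at least $m+1$.

By Lagrange interpolation, $\beta^0_a(f)=f(c_a)/T_n'(c_a)$. When $\cos n\phi=0$, we have $\sin((n-m)\phi)=\sin n\phi\cos m\phi$. Therefore
$$
\beta_a^0(U_{n-1-m})=T_m(c_a)/n .
$$

Suppose that the entries of $\beta^m(U_{n-1-m})$ do not all have the same strict sign. Then $U_{n-1-m}$ is a limit of polynomials $f$ for which $\beta^m(f)$ has a sign change. Passing to the limit along a subsequence, $T_m$ alternates weakly in sign on some $m+2$ of the points $c_a$. Its divided difference on these points is zero, and all terms of that divided difference have the same weak sign. So $T_m$ has $m+2$ zeros, which is impossible.

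The entries therefore share a strict sign. Comparing leading coefficients shows that it is positive. □

For a real matrix $E$, define
$$
q_E(z,t)=\operatorname{tr}\big[\operatorname{adj}(zI-M_0(t))\,E\big],\qquad \Lambda(E)=\big(\operatorname{Re}q_E(z_k,t_j)\big)_{(j,k)\in\mathcal K_\sigma}.
$$

**Lemma C.2.** *Every vector in $\mathbb R^{\mathcal K_\sigma}$ equals $\Lambda(E)$ for some $E$. If $\sigma=1$, one can choose $E\ge0$.*

*Proof.* Let $\mathcal E$ be the set of positions $(a,a+m+1)$ with $0\le m\le n-1$ and $1\le a\le n-m$, where column $n+1$ means column $1$. By (4), the matrix unit at such a position has
$$
q_E(z,t)=\pm\kappa^{-m-1}z^mB_{m,a}(t), \tag{6}
$$
with the plus sign when $\sigma=1$. Hence matrices supported on $\mathcal E$ give every real polynomial in $(z,t)$ of total degree at most $n-1$.

For $1\le a\le n-1$ and $0\le b\le n$, put
$$
h_{a,b}(j,k)=\operatorname{Re}\big[z_k^bU_{a-1}(t_j)\big]=\frac{\sin(aj\pi/n)\cos(bk\pi/n)}{\sin(j\pi/n)}.
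$$
This equals $U_{a-1}(t_j)T_b(t_k)$. By polynomial interpolation in each variable, these functions span all functions on the grid $1\le j\le n-1$, $0\le k\le n$. On $\mathcal K_\sigma$ they satisfy
$$
h_{n-a,n-b}=-\sigma h_{a,b}. \tag{7}
$$
Aliasing identities of this kind are familiar from bivariate Chebyshev interpolation (Xu, 1996). By (7), the functions with $a+b\le n$ already span $\mathbb R^{\mathcal K_\sigma}$. They come from polynomials of total degree at most $n-1$, which proves the first assertion.

Now let $\sigma=1$. By (6) and Lemma C.1, there is a matrix $E^\ast$, strictly positive on $\mathcal E$ and zero elsewhere, with
$$
q_{E^\ast}(z,t)=\sum_{m=0}^{n-1}z^mU_{n-1-m}(t).
$$
On $\mathcal K_1$, its real part is $U_{n-1}(t_j)+\sum_{m=1}^{n-1}h_{n-m,m}(j,k)$. The first term is zero. By (7), the sum changes sign under $m\mapsto n-m$, so it is zero too. Thus $\Lambda(E^\ast)=0$. Adding a large multiple of $E^\ast$ makes any solution supported on $\mathcal E$ nonnegative. □

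Fix $E$ and numbers $t^\ast_\delta$ that tend to $1$ as $\delta\downarrow0$. Define the pencil
$$
M_\delta(t)=(I+\delta\kappa C)M_0(t)+\delta^2(t-t^\ast_\delta)E . \tag{8}
$$

**Lemma C.3.** *Fix $(j,k)\in\mathcal K_\sigma$ and $\tau\in\mathbb R$. The eigenvalue $z$ of $M_\delta(t_j+\delta\tau)$ that tends to $z_k$ satisfies*
$$
|z|^n=1+\delta^2\big[-\omega_j(\tau+t_k)^2+\xi_{jk}+(-1)^k(t_j-1)\Lambda(E)_{jk}\big]+o(\delta^2),
$$
*where $\omega_j=n^2/(2(1-t_j^2))$, and the real number $\xi_{jk}$ does not depend on $E$ or $\tau$.*

*Proof.* Since $M_0(t+\delta z)=M_0(t)+\delta\kappa zC$, we have the exact identity
$$
(I-\delta\kappa C)(zI-M_\delta(t))=zI-M_0(t+\delta z)-\delta^2Q_\delta(t),
$$
where
$$
Q_\delta(t)=(t-t^\ast_\delta)(I-\delta\kappa C)E-\kappa^2C^2M_0(t).
$$
At $t=t_j+\delta\tau$, the matrix $Q_\delta(t)$ tends to $Q=(t_j-1)E-\kappa^2C^2M_0(t_j)$. Taking determinants at the eigenvalue $z$ and using (4), we obtain
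$$
z^n=\sigma T_n\big(t_j+\delta(\tau+z)\big)+\delta^2q_Q(z_k,t_j)+o(\delta^2).
$$
The Chebyshev differential equation gives $T_n(t_j+x)=(-1)^j(1-\omega_jx^2)+O(|x|^3)$. Since $\sigma(-1)^j=(-1)^k$, it follows that
$$
(-1)^kz^n=1+\delta^2\big[-\omega_j(\tau+z_k)^2+(-1)^kq_Q(z_k,t_j)\big]+o(\delta^2).
$$
Taking the modulus replaces the bracket by its real part, up to $o(\delta^2)$. Finally, $\operatorname{Re}\,(\tau+z_k)^2=(\tau+t_k)^2-(1-t_k^2)$, and $q_Q$ is linear in $Q$. Collecting the terms that involve neither $E$ nor $\tau$ into $\xi_{jk}$ gives the formula. □

### C.3. Proving the Lower Bounds

Choose $\eta>0$ with $4\eta<\min_{0\le k<n}(t_k-t_{k+1})$. Since $t_j\ne1$, Lemma C.2 provides a matrix $E$, nonnegative if $\sigma=1$, for which Lemma C.3 reads
$$
|z|^n=1+\delta^2\omega_j\big[\eta^2-(\tau+t_k)^2\big]+o(\delta^2)\qquad\text{for all }(j,k)\in\mathcal K_\sigma .
$$
At $\tau=-t_k$, the bracket for $(j,k)$ is positive. At $\tau=-t_k\pm2\eta$, the brackets for all $(j,k')\in\mathcal K_\sigma$ are negative. These account for every eigenvalue, up to conjugation.

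Only finitely many values of $\tau$ are involved. Hence, for small $\delta$, the intervals
$$
\big[\,t_j-\delta(t_k+2\eta),\ t_j-\delta(t_k-2\eta)\,\big],\qquad (j,k)\in\mathcal K_\sigma,
$$
have $\chi(M_\delta)<1$ at their endpoints and $\chi(M_\delta)>1$ at their midpoints. They are also disjoint and contained in $(-1,t_\delta^\ast)$. So the stable set of $M_\delta$ has at least $|\mathcal K_\sigma|+1$ components meeting $(-1,t^\ast_\delta)$.

Taking $\sigma=-1$ and $t_\delta^\ast=1$, and using (5), proves Theorem 3.4.

For Theorem 3.3, the case $n=2$ is Example 2.2. Let $n\ge3$ and $\sigma=1$. It remains to turn (8) into a game.

For $t>c_1$, the matrix $(I+\delta\kappa C)M_0(t)$ is nonnegative and irreducible. It is supported on the positions $(i,i+1)$ and $(i,i+2)$ modulo $n$, so its diagonal is zero. At $\delta=0$, its spectral radius is $T_n(t)^{1/n}$, which passes from below one to above one at $t=1$. By continuity, we can choose $t_\delta^\ast\to1$ at which its spectral radius equals one. At this point the matrix is $M_\delta(t_\delta^\ast)$.

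Let $v>0$ be its Perron vector and $V=\mathrm{Diag}(v)$. Define
$$
A=V^{-1}M_\delta(t^\ast_\delta)V,\qquad P=\varepsilon^{-1}V^{-1}M_\delta(-1)V .
$$
Then $A$ is row stochastic, with zero diagonal and two nonzero entries per row. Since $M_0(-1)\le0$ and $E\ge0$, we have $M_\delta(-1)\le0$. As $\varepsilon<0$, this gives $P\ge0$, so the pair is admissible.

Because $M_\delta$ is affine in $t$,
$$
W(\rho)=V^{-1}M_\delta\Big(\frac{\rho t^\ast_\delta-1}{1+\rho}\Big)V .
$$
The argument of $M_\delta$ increases from $-1$ to $t^\ast_\delta$ as $\rho$ runs over $(0,\infty)$. The game therefore has at least $|\mathcal K_1|+1=\lceil n^2/2\rceil$ windows. □

## D. Missing Proofs in Section 4

### D.1. Proof of Theorem 4.1

Each entry of $(I-e^xA)^{-1}P=\sum_{r\ge0}e^{rx}A^rP$ is nondecreasing in $x$, and is log-convex or identically zero. By Lemma A.1, every profile is convex and nondecreasing. These properties pass to limits, so (ii) implies (i).

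Conversely, on a compact interval, a convex nondecreasing function is uniformly approximated by finite maxima of its supporting lines. Their slopes can be perturbed to positive rationals. By a diagonal argument, it suffices to treat
$$
g(x)=\max_{1\le l\le r}\Big\{\log\beta_l+\frac{a_l}{b_l}\,x\Big\},
$$
where $\beta_l>0$ and $a_l,b_l$ are positive integers.

**The graphs.** Let $\nu$ be a large integer. For each triple $(a,b,\beta)=(a_l,b_l,\beta_l)$, build a separate group of cells $V_0,\dots,V_{a+b-1}$, starting with $|V_0|=\nu$.

1. For $0\le i<b$, give each vertex of $V_i$ its own $\lceil\beta\nu\rceil$ children. They form $V_{i+1}$ and are joined to their parent in the population graph.
2. For $b\le i<a+b-1$, give each vertex of $V_i$ its own $\nu$ children. They form $V_{i+1}$ and are joined to their parent in the agent graph.
3. Join all of $V_{a+b-1}$ to all of $V_0$ in the agent graph.

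Add one more cell $V_\ast$, with $\nu$ times as many vertices as all other cells together. In the agent graph, make $V_\ast$ a clique and join it completely to the cells $V_0,\dots,V_{b-1}$ of every group. In the population graph, add the missing edges of some path through all vertices. Both graphs are now connected, so they define a simple pair $(A,P)$.

**The limiting quotient.** Write $V_{a+b}=V_0$. A vertex of $V_i$ with $b\le i<a+b$ has $\nu$ agent neighbors in $V_{i+1}$ and at most one other. Every remaining vertex has a fraction $1-O(1/\nu)$ of its agent neighbors in $V_\ast$. Apart from the children in step 1, each row of $P$ has at most four nonzero entries.

Define matrices $\bar A$ and $\bar P$ indexed by cells. The $0$–$1$ matrix $\bar A$ sends $V_i$ to $V_{i+1}$ for $b\le i<a+b$, and sends every other cell to $V_\ast$. The only nonzero entries of $\bar P$ are $\bar P_{V_i,V_{i+1}}=\beta$ for $i<b$. Let $S$ be the vertex-by-cell incidence matrix, and let $\|\cdot\|$ be the maximum absolute row sum. The counts above give
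$$
\|AS-S\bar A\|\to0,\qquad\|\nu^{-1}PS-S\bar P\|\to0\qquad(\nu\to\infty). \tag{9}
$$

Fix $t=e^x$, and put $\bar X=(I-t\bar A)^{-1}\bar P$. Within a group, row $i<b$ of $\bar X$ has the single nonzero entry $\beta$, in column $i+1$. Row $i\ge b$ has the single nonzero entry $\beta t^{a+b-i}$, in column $1$. The row of $V_\ast$ is zero. The only cycle in the group is therefore $1\to2\to\dots\to b\to1$, which has length $b$ and weight $\beta^bt^a$. Hence
$$
\chi(\bar X)=\max_l\beta_lt^{a_l/b_l}=e^{g(x)}.
$$

**Convergence.** Put $X_\nu=\nu^{-1}(I-tA)^{-1}P$. We have $\|(I-tA)^{-1}\|=1/(1-t)$ and
$$
(I-tA)^{-1}S-S(I-t\bar A)^{-1}=t(I-tA)^{-1}(AS-S\bar A)(I-t\bar A)^{-1}.
$$
So (9) implies $\|X_\nu S-S\bar X\|\to0$.

For $\lambda>\chi(\bar X)$, the vector $v=(\lambda I-\bar X)^{-1}\mathbf 1$ is positive and satisfies $\bar Xv=\lambda v-\mathbf 1$. Thus $X_\nu Sv\le\lambda Sv$ for large $\nu$.

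For $0<\lambda<\chi(\bar X)$, let $v\ge0$ be a Perron vector of $\bar X$. Then $X_\nu Sv\ge\lambda Sv$ for large $\nu$. This holds on the support of $Sv$ by the convergence above, and elsewhere by nonnegativity.

Lemma A.1(i) now gives $\chi(X_\nu)\to\chi(\bar X)$, that is, $g_\nu(x)-\log\nu\to g(x)$. Pointwise convergence of finite convex functions on an open interval is uniform on compact sets. □

### D.2. Proof of Corollary 4.2

i) The function $-\log(1-e^x)=\log(1+\rho)$ has strictly positive first and second derivatives in $x$. Choose a smooth, compactly supported function $\psi$ on $(-\infty,0)$ that equals $\pm1$ at the points corresponding to $S_\pm$. For small $\eta>0$, the function
$$
g(x)=-\log(1-e^x)-\eta\psi(x)
$$
is convex and increasing. By Theorem 4.1 and (2), there are simple pairs with $\log\varepsilon^\star_\nu(\rho)+\gamma_\nu\to\eta\psi(x)$. Take $\nu$ large and $\varepsilon=e^{-\gamma_\nu}$.

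ii) Put $\alpha_k=R^{2k}$, and apply Theorem 4.1 to $g(x)=\max_{1\le k\le N}\{\log\alpha_k+\alpha_kx\}$. With $t=\rho/(1+\rho)$, we get
$$
\frac{e^{-\gamma_\nu}}{\varepsilon^\star_\nu(\rho)}\longrightarrow\max_{1\le k\le N}\alpha_k(1-t)t^{\alpha_k}.
$$
At $1+\rho=R^{2k}$, the limit is at least $(1-1/\alpha_k)^{\alpha_k}\ge1/4$. At $1+\rho=R^{2l+1}$, the $k$-th term is at most
$$
ye^{-y}\le\min\{y,1/y\}\le 1/R,\qquad y=R^{2k-2l-1}.
$$
Each limiting ratio of thresholds is therefore at least $R/4$. There are finitely many ratios, so all of them exceed $R/5$ for large $\nu$. □
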